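# Rank collapse in Gaussian restricted Boltzmann machines and the BCS gap equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many modes a large Gaussian restricted Boltzmann machine retains under mini-batch stochastic gradient descent. The model term in the likelihood gradient is evaluated exactly, with its pole capped. The data are fresh sub-Gaussian samples with concentrated quadratic forms and a general well-conditioned covariance. The number $N$ of visible nodes diverges, while the learning rate and batch size satisfy $\alpha\to0$ and $N\alpha/|\mathcal B|\to\tau$. We prove that $(r_*+o(1))N$ singular values of the weight matrix stay away from zero on time average, and that all but $o(N)$ of the others decay exponentially. The fraction $r_*$, and the distribution of the surviving subspace over the target spectrum, are determined by the gap equation of superconductivity, with the target spectrum as single-particle energies. No diffusion approximation is made.

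## I. Introduction

Stochastic gradient descent (SGD) at a fixed learning rate does not converge to a minimum of the loss. The weights keep fluctuating, and describing their long-time state is a problem in non-equilibrium statistical physics.

Aarts, Lucini and Park [1] proposed Dyson Brownian motion as a description of the eigenvalues of $X=W^TW$, with the Gaussian restricted Boltzmann machine (RBM) as their main example. They argued that the stationary state is a Coulomb gas, that it depends on the learning rate and batch size only through $\alpha/|\mathcal B|$ (the linear scaling rule [2]), and that eigenvalue repulsion limits the accuracy of learning. Their tests concern pairs of nearby levels. In a large machine, however, all $N$ levels act on each other, and noise of strength $\alpha/|\mathcal B|\sim1/N$ already has an effect of order one. What does the machine then learn?

We answer this question for noise that comes from mini-batches of data, under the assumptions of Sec. II A. Without noise, the machine learns the target modes below its mass parameter $\mu^2$, as far as the number of hidden nodes allows [3,4]. With noise, its rank divided by $N$ tends to the maximiser of an explicit concave function. This can lie below its noiseless value, so that an extensive number of learnable modes is lost and no stationary distribution is a Coulomb gas of nonzero eigenvalues. The linear scaling rule nevertheless holds exactly in the limit, for the rank and for the surviving subspace.

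Three facts make the problem solvable. First, the inverse of the weight matrix obeys a linear recursion up to a bounded additive term. Survival is therefore decided by the growth of $k$-dimensional volumes under a product of random matrices. Second, the mean squares of the minors of this product evolve by a conserved charge of Richardson's integrable pairing model [5–8]. Third, typical and mean-square growth agree at large $N$.

Sec. II states the result and deduces it from an estimate on volumes. Sec. III applies it to several targets, including the scalar field of Ref. [1], and Sec. IV lists what remains open. App. A solves the variational problem, App. B treats the pairing model, and App. C proves the volume estimate.

Loss of rank under SGD has been studied before. Refs. [9,10] identify collapse onto invariant sets and obtain thresholds by treating the modes as decoupled. Ref. [11] proves rank deficiency for a label-noise diffusion in two-layer linear networks and relates it to the repulsion of singular values. Ref. [12] bounds an approximate rank by a multiple of $|\mathcal B|/\alpha$ in the presence of weight decay. For RBMs, Ref. [13] relates the learning threshold of one mode to a top Lyapunov exponent. These works do not determine the rank when extensively many modes interact. The linear part of our update is Oja's algorithm [14], solved for one component in Ref. [15] and written in terms of minors in Ref. [16]. The use of volumes follows Newman [17], matrix recursions of Kesten type appear in Ref. [18], and our classical limit for spins is an instance of the method of Ref. [19].

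## II. Weight matrix dynamics at large size

### A. Stochastic updates

Let $W$ be an $N\times H$ matrix with $H\le N$. A Gaussian RBM with unit hidden variance and no bias has the visible kernel $\mu^2-WW^T$. The gradient of its log-likelihood at a sample $\phi$ is $\phi\phi^TW-W(\mu^2-X)^{-1}$. We study the more general update

$$
W_{n+1}=W_n+\alpha\big[\widehat C_nW_n-W_nf(X_n)\big],\qquad 
\widehat C_n=\frac1{|\mathcal B|}\sum_{\phi\in\mathcal B_n}\phi\phi^T, \tag{1}
$$

with all samples independent and identically distributed. Our assumptions are as follows, with constants independent of $N$.

**(A1)** $\mathbb E\,\phi\phi^T=K^{-1}$. The eigenvalues $\kappa_a$ of $K$ lie in a compact interval $[\kappa_-,\kappa_+]\subset(0,\infty)$, and their empirical distribution converges to a measure $\varrho$.

**(A2)** $\mathbb E\exp[(v\cdot\phi)^2/L]\le2$ for all unit vectors $v$, and
$$\sup_{\|M\|\le1}\mathbb E\,\big|\phi^TM\phi-\operatorname{tr}K^{-1}M\big|=o(N).$$

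**(A3)** $f$ is bounded and measurable on $[0,\infty)$, $\lambda:=f(0)\ge0$, and $0\le f(x)-\lambda\le Lx$.

**(A4)** As $N\to\infty$, we have $\alpha\to0$, $N\alpha/|\mathcal B|\to\tau\in(0,\infty)$ and $H/N\to r_h\in(0,1]$.

Assumption (A2) holds for centred Gaussian data, and for any centred law with a uniform logarithmic Sobolev inequality. Assumption (A4) allows every batch size from $1$ to $o(N)$.

For the RBM, a rare sample can carry an eigenvalue past $\mu^2$, where the model is undefined. We therefore cap the pole and take $f(x)=1/\max(\mu^2-x,\eta)$, with any fixed $0<\eta<\mu^2$. Then $\lambda=1/\mu^2$, and the limits below do not depend on $\eta$. A capped version of $f(x)=\lambda+x$ gives symmetric matrix factorisation with weight decay.

### B. The limiting rank

Write $\langle\cdot\rangle$ for integration against $\varrho$, and put

$$
c(\kappa)=\frac1\kappa,\qquad \bar c=\langle c\rangle,\qquad g=\frac{\tau}{2+\tau\bar c}.
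$$

For functions $0\le p(\kappa)\le1$, with $q=1-p$, define

$$
\mathcal E[p]=\big(1+\tau\langle cp\rangle\big)^2+\tau^2\langle c\sqrt{pq}\rangle^2,\qquad 
\Lambda(r)=\max_{\langle p\rangle=r}\mathcal E[p], \tag{2}
$$

$$
\Gamma(r)=\frac{\log\Lambda(r)}{2\tau},\qquad G(r)=\Gamma(r)-\lambda r. \tag{3}
$$

**Lemma 1.** *The maximiser $p_r$ in Eq. (2) is unique. The function $\Lambda$ is concave, Lipschitz and strictly increasing on $[0,1]$, so $\Gamma$ and $G$ are strictly concave. For $0<r<1$, consider the Bardeen–Cooper–Schrieffer (BCS) equations*

$$
\Big\langle\frac1E\Big\rangle=\frac1g,\qquad \langle p\rangle=r,\qquad\text{where}\quad
p=\frac12\Big(1-\frac{\kappa-\kappa_F}{E}\Big),\quad E=\sqrt{(\kappa-\kappa_F)^2+\Delta^2}. \tag{4}
$$

*If they have a solution $(\kappa_F,\Delta)$ with $\Delta>0$, then $p_r=p$ and*

$$
G'(r)=\frac{\kappa_F}{(1+\tau\langle cp\rangle)(\kappa_F^2+\Delta^2)}-\lambda. \tag{5}
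$$

*Otherwise $p_r$ is the indicator of the lowest fraction $r$ of the spectrum.*

The proof is in App. A. We define

$$
r_*=\operatorname*{arg\,max}_{0\le r\le r_h}G(r). \tag{6}
$$

For $h\in C^1[\kappa_-,\kappa_+]$, let $h[\kappa,\kappa']=(h(\kappa)-h(\kappa'))/(\kappa-\kappa')$, extended continuously to the diagonal. With $p=p_r$, and primes denoting evaluation at $\kappa'$, set

$$
\nu_r[h]=\langle hp\rangle+\frac g2\iint h[\kappa,\kappa']\big(\sqrt{pq'}-\sqrt{p'q}\big)^2\,\varrho(d\kappa)\varrho(d\kappa'). \tag{7}
$$

Let $x_1(n)\ge\dots\ge x_H(n)$ be the eigenvalues of $X_n$. Let $\Pi_n$ project onto the leading $k_*=\min(H,\lfloor r_*N\rfloor)$ left singular vectors of $W_n$. An overline denotes the time average $\overline{y_n}=\limsup_{n}n^{-1}\sum_{j<n}y_j$.

**Theorem 2.** *Assume (A1)–(A4), and fix $\varepsilon>0$ and $h\in C^1$. There are $\gamma,\delta>0$ and $N_0$ such that, for every $N\ge N_0$ and every $W_0$ of rank $H$, the following hold almost surely.*

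*(a) Collapse. For all large $n$ and all $i\ge(r_*+\varepsilon)N$, we have $x_i(n)\le e^{-\gamma\alpha n}$.*

*(b) Survival.*
$$\overline{\big|N^{-1}\#\{i:x_i(n)\ge\delta\}-r_*\big|}\le\varepsilon.$$

*(c) Learnt subspace.*
$$\overline{\big|N^{-1}\operatorname{tr}h(K)\Pi_n-\nu_{r_*}[h]\big|}\le\varepsilon.$$

*(d) Sum rule. Suppose also that $\liminf_{x\to\infty}f(x)$ exceeds a constant determined by $\tau$, (A1) and (A2). Then $\limsup_n\mathbb E\operatorname{tr}X_n=O(N)$, and every limit point of the time averages of $N^{-1}\operatorname{tr}[f(X_n)-\lambda]$ is within $\varepsilon$ of $G(r_*)$.*

*Part (a) holds for $W_0$ of any rank.*

By (a), every stationary distribution of Eq. (1) is supported on matrices of rank less than $(r_*+\varepsilon)N$. If $r_*<r_h$, none has a joint eigenvalue density. The limits depend on $\alpha$ and $|\mathcal B|$ only through $\tau$, on the data only through $\varrho$, and on the nonlinearity only through $f(0)$.

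### C. Growth of volumes

We write $\xi_1(Z)\ge\xi_2(Z)\ge\dots$ for the singular values of a matrix $Z$, and $\Pi(Z)$ for the projection onto its column space. Put

$$
V_k(Z)=\sum_{i\le k}\log\xi_i(Z),\qquad O(Z)=\operatorname{tr}h(K)\Pi(Z).
$$

A *$k$-frame* is an $N\times k$ matrix with orthonormal columns. By approximation in $C^1$ we may take $h$ to be a polynomial. Constants $C$ do not depend on $N$ or on the training time $t$ introduced below, while constants $C_t$ may depend on $t$.

Since $Wf(W^TW)=f(WW^T)W$, the update factorises exactly:

$$
W_{n+1}=A_nW_nR_n,\qquad R_n=1-\alpha f(X_n),\qquad A_n=1+\alpha\widehat C_nM_n, \tag{8}
$$

where $M_n=[1-\alpha f(W_nW_n^T)]^{-1}$. We have $1\le M_n\le1+C\alpha$. Conjugation by $M_n^{1/2}$ turns $A_n$ into a symmetric matrix that is at least $1$, so $\|A_n^{-1}\|\le1+C\alpha$.

Fix $t\ge1$, let $\ell=\lceil t/\alpha\rceil$, and define

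$$
\Phi=A_{\ell-1}\cdots A_0,\qquad \Psi=(1-\alpha\lambda)^\ell\Phi.
$$

**Proposition 3.** *There is a constant $C_0$, independent of $t$, with the following property. Let $k/N\to r$. With probability tending to one, uniformly in $W_0$ and in the deterministic $k$-frame $U$,*

$$
|V_k(\Phi U)-tN\Gamma(r)|\le C_0N,\qquad |V_k(\Phi)-tN\Gamma(r)|\le C_0N. \tag{9}
$$

*If $t\ge t_0(\varepsilon,h,r)$, then in the same sense*

$$
|N^{-1}O(\Phi U)-\nu_r[h]|\le\varepsilon. \tag{10}
$$

This is proved in Apps. B and C. We need a version of Eq. (9) for all $k$ at once. For a deterministic matrix $Z$ with $N$ rows, put

$$
e(Z)=\max_{k\le\operatorname{rank}Z}\big|V_k(\Psi Z)-V_k(Z)-tNG(k/N)\big|.
$$

There is a constant $C_1$, independent of $t$, such that for $N\ge N_0(t)$ and all $Z,W_0$,

$$
\mathbb E\,e(Z)\le C_1N,\qquad \mathbb E\,e(Z)^2\le C_tN^2. \tag{11}
$$

To see this, let $U_k$ contain the leading $k$ left singular vectors of $Z$. Then

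$$V_k(\Phi U_k)\le V_k(\Phi Z)-V_k(Z)\le V_k(\Phi).$$

Since $\|\Phi^{-1}\|\le C_t$, both outer terms become nondecreasing in $k$ after adding $C_tk$. Applying Eq. (9) on a fine finite grid of values of $r$ gives $e(Z)\le(C_0+1)N$ with probability tending to one. Moreover,

$$
e(Z)\le C_tN+\sum_i|\log\xi_i(\Phi)|\le C_tN+\log\det\Phi\le C_tN+2\alpha\sum_{n<\ell}\operatorname{tr}\widehat C_n.
$$

The last expression has $L^2$ norm at most $C_tN$, which proves Eq. (11).

### D. Collapse and survival

We now prove Theorem 2. It suffices to obtain errors that tend to zero with $\varepsilon$. In each part we first choose $t$ large and then $N$ large.

Divide time into blocks of $\ell$ steps, with products $\Psi_1,\Psi_2,\dots$. Eq. (11) holds conditionally for any $Z$ determined at the start of a block. By the strong law for martingales, the corresponding errors $e$ have a long-run average of at most $C_1N$.

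*Proof of (a).* Let $Z_j=\Psi_j\cdots\Psi_1W_0$. Each $R_n/(1-\alpha\lambda)$ is a contraction, so

$$
\xi_i(W_{j\ell})\le\xi_i(Z_j). \tag{12}
$$

Summing over blocks gives, for $k\le\operatorname{rank}W_0$,

$$
|V_k(Z_j)-jtNG(k/N)|\le jC_1N+o(j). \tag{13}
$$

We may assume that $r_*+\varepsilon\le r_h$ and that $k=\lceil(r_*+\varepsilon)N\rceil\le\operatorname{rank}W_0$. Then

$$
(k-k_*)\log\xi_k(Z_j)\le V_k(Z_j)-V_{k_*}(Z_j)\le-jN\big\{t[G(k_*/N)-G(k/N)]-2C_1\big\}+o(j).
$$

The square bracket tends to $G(r_*)-G(r_*+\varepsilon)>0$. For large $t$ this gives exponential decay at the ends of blocks, at a rate independent of $N$. Within block $j$, singular values grow by at most the factor $\exp(2\alpha\sum\operatorname{tr}\widehat C_n)=e^{o(j)}$. This proves (a).

*Proof of (b).* Let $Y_n$ be the inverse of $W_n$, as a map from its column space to $\mathbb R^H$. By (A3), $(f(\xi^2)-\lambda)/\xi$ is bounded. Eq. (8) therefore gives

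$$
Y_{n+1}=R_n^{-1}Y_nA_n^{-1}=\big[(1-\alpha\lambda)^{-1}Y_n+B_n\big]A_n^{-1},\qquad\|B_n\|\le C\alpha,
$$

however large $Y_n$ may be. Over one block, $\|Y_\ell-Y_0\Psi^{-1}\|\le C_t$ on the column space of $W_\ell$. By Weyl's inequality, there is $\theta=\theta(t)>0$ such that

$$
\frac1{\xi_i(W_\ell)}\le\frac1{\xi_i(\Psi W_0)}+\frac1\theta. \tag{14}
$$

For $k\le H$, consider the nonnegative function

$$
F_k(W)=\sum_{i\le k}\log_+\frac{\theta}{\xi_i(W)}=\max_{0\le j\le k}\ \sum_{j<i\le k}\log\frac\theta{\xi_i(W)}.
$$

Eq. (14) gives $F_k(W_\ell)\le F_k(\Psi W_0)+N$. Hence

$$
F_k(W_\ell)\le\max_{0\le j\le k}\Big\{\sum_{j<i\le k}\log\frac\theta{\xi_i(W_0)}-tN\big[G(k/N)-G(j/N)\big]\Big\}+2e(W_0)+N. \tag{15}
$$

If $r_*\le\varepsilon$, part (a) suffices. Otherwise take $k=\lfloor(r_*-\varepsilon)N\rfloor$ and $s=[G(r_*)-G(r_*-\varepsilon)]/\varepsilon>0$. Concavity gives $N[G(k/N)-G(j/N)]\ge s(k-j)$. The maximum in Eq. (15) is thus at most $F_k(W_0)$ with $\theta$ replaced by $\theta e^{-st}$. It follows that

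$$
F_k(W_\ell)\le F_k(W_0)-st\,\#\{i\le k:\xi_i(W_0)\le\theta e^{-st}\}+2e(W_0)+N.
$$

Sum this inequality over blocks. Since $F_k\ge0$, the long-run average of the count is at most $(2C_1+1)N/(st)$, which is below $\varepsilon N$ for large $t$. Within a block, no singular value decreases by more than a factor $C_t$. Together with (a), this proves (b).

*Proof of (c).* Let $\Phi$ now be the product over the $\ell$ steps that end at time $n$. Let $U$ and $U^+$ contain the leading $k_*$ and $k_+=\min(H,\lceil(r_*+\varepsilon)N\rceil)$ left singular vectors of $W_{n-\ell}$, and put $\Pi^+=\Pi(\Phi U^+)$. By Eq. (8), part (a) and $\|\Phi\|=e^{o(n)}$,

$$
\|(1-\Pi^+)W_n\|\le\|\Phi\|\,\xi_{k_++1}(W_{n-\ell})\longrightarrow0,
$$

where $\xi_{H+1}=0$. Every left singular vector of $W_n$ with $x_i(n)\ge\delta$ therefore approaches the range of $\Pi^+$. By (b), the time average of $\|\Pi_n-\Pi^+\|_{\rm HS}^2$ is at most $C\varepsilon N$. The same holds with $\Pi(\Phi U)$ in place of $\Pi^+$, since these two differ by a projection of rank $k_+-k_*$.

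Consequently $\operatorname{tr}h(K)\Pi_n$ and $O(\Phi U)$ differ by at most $C\sqrt\varepsilon N$ on time average. Now apply Eq. (10) conditionally at time $n-\ell$, and use the strong law on each residue class of $n$ modulo $\ell$.

*Proof of (d).* Assumption (A2) gives $\|\mathbb E\widehat C_n^2\|\le C(1+N/|\mathcal B|)$. Expanding Eq. (1),

$$
\mathbb E[\operatorname{tr}X_{n+1}\mid W_n]\le\sum_ix_i\big[1-\alpha f(x_i)+C\alpha\big].
$$

If $f(x)\ge C+1$ for $x\ge x_0$, the right side is at most $(1-\alpha)\operatorname{tr}X_n+\alpha(C+1)x_0N$. This proves the moment bound. By Borel–Cantelli, $\log_+\|W_n\|=o(n)$.

Taking determinants of the right-hand factors in Eq. (8) gives

$$
D_j:=V_H(Z_j)-V_H(W_{j\ell})=(1+O(\alpha))\,\alpha\sum_{n<j\ell}\operatorname{tr}[f(X_n)-\lambda].
$$

By Eqs. (12) and (13),

$$D_j\ge V_{k_*}(Z_j)-V_{k_*}(W_{j\ell})\ge jN[tG(k_*/N)-C_1]-o(j).$$

In the other direction, $-V_H(W)\le F_H(W)-H\log\theta$. Eq. (15) with $k=H$ and Eq. (13) then give

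$$D_j\le jN\Big[t\max_{i\le H}G(i/N)+3C_1+1\Big]+o(j).$$

Dividing by $jtN$ and taking $t$ large completes the proof. ∎

## III. Applications

In this section $\lambda=1/\mu^2$.

### A. Universal predictions

For every target,

$$
r_*<\frac{\mu^2}{2\tau},\qquad \lim_{\tau\to\infty}\frac{2\tau r_*}{\mu^2}=1. \tag{16}
$$

Up to $o(N)$, the rank is therefore at most $\mu^2|\mathcal B|/(2\alpha)$, however many hidden nodes are supplied. For strong noise this ceiling is attained, whatever the target spectrum.

For the inequality, note that $r_*>0$ implies $\Lambda'(r_*-)\ge2\tau\lambda\Lambda(r_*)$, while concavity gives $r\Lambda'(r-)\le\Lambda(r)-1$.

For the limit, put $r=y/\tau$. The bound $\langle c\sqrt{pq}\rangle^2\le r\langle c^2\rangle$ is asymptotically attained at $p=rc^2/\langle c^2\rangle$, so $\Lambda(y/\tau)/\tau\to y\langle c^2\rangle$. Up to additive constants, the concave functions $\tau G(y/\tau)$ converge to $\frac12\log y-\lambda y$. Their maximisers hence converge to $1/(2\lambda)$.

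Noise biases the model even when no modes are lost. The model covariance is $f(WW^T)$. If $r_*=1$ and $\eta$ is small enough for (d) to apply, its time-averaged variance per node tends to

$$
\lambda+G(1)=\frac{\log(1+\tau\bar c)}{\tau},
$$

which is strictly below the target value $\bar c$.

### B. Scalar field target

Take $r_h=1$ and the free lattice field of Ref. [1], with $\kappa=m^2+2-2\cos\vartheta$ and $\vartheta$ uniform. Then

$$
\bar c=\frac1{m\sqrt{m^2+4}},\qquad 
\Big\langle\frac1{\kappa_F-\kappa}\Big\rangle=\frac1{\sqrt{(\kappa_F-m^2-2)^2-4}}\quad(\kappa_F>m^2+4).
$$

By the implicit function theorem, Eq. (4) has a branch of solutions on which $\Delta\to0$, $r\to1$ and $\kappa_F\to m^2+2+\sqrt{4+g^2}$. Eq. (5) then gives $G'(1-)$. We find that $r_*=1$ if and only if

$$
(1+\tau\bar c)\Big(m^2+2+\sqrt{4+g^2}\Big)\le\mu^2. \tag{17}
$$

At $\tau=0$ this is the noiseless condition $m^2+4\le\mu^2$. For $m^2=4$ and $\mu^2=9$, the values used in Ref. [1], collapse begins at $\tau_c\approx0.686$. The simulations there had $N\alpha/|\mathcal B|\le0.25$, and their noise came from sampling the model.

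### C. Degenerate targets

For a white target, $\varrho=\delta_\kappa$, we have $\Lambda(r)=1+r\tau(2\kappa+\tau)/\kappa^2$. Hence

$$
r_*=\frac{\mu^2}{2\tau}-\frac{\kappa^2}{\tau(2\kappa+\tau)},
$$

truncated to $[0,r_h]$. All target modes are equivalent here, so a theory of independent modes would predict that all survive or none do. Partial survival is a collective effect.

Finally, let $\varrho=r\delta_{\kappa_1}+(1-r)\delta_{\kappa_2}$ with $\kappa_1<\kappa_2$. The constraint $\langle p\rangle=r$ leaves one free parameter. Differentiating $\mathcal E$ at the endpoint shows that $p_r$ is the indicator of $\kappa_1$ exactly when

$$g\big(\sqrt r+\sqrt{1-r}\big)^2\le\kappa_2-\kappa_1.$$

By Eq. (7), the fraction of the lower level that is captured is then $1-g(1-r)/(\kappa_2-\kappa_1)$.

As a check, set $\kappa_1=1/(1+\omega)$ and $\kappa_2=1$, and let $r\to0$. The condition becomes $\tau\le2\omega$, and the fraction becomes $(2\omega-\tau)/[\omega(2+\tau)]$. These are the threshold and the stationary overlap found for a single component in Ref. [15].

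## IV. Summary and outlook

Under (A1)–(A4), we have determined the long-time rank of the weight matrix to leading order in $N$, together with the spectral content of the surviving subspace. Mini-batch noise acts as a pairing interaction between target modes, with coupling $g=\tau/(2+\tau\bar c)$. The ratio $\alpha/|\mathcal B|$ thereby joins the mass parameter and the number of hidden nodes as a limit on the number of modes the machine can represent.

We have not found the density of the surviving eigenvalues, which depends on all of $f$. Batches of size proportional to $N$ are also outside our assumptions. The main open case is contrastive divergence, in which the model term is sampled too. Its noise covariance depends on $W$ at leading order, and the reduction in App. C does not apply.

## Appendix A: The variational problem

We prove Lemma 1. Write $u=\langle cp\rangle$, $s=\sqrt{pq}$ and $v=\langle cs\rangle$.

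*Concavity and uniqueness.* Consider a segment of admissible functions with direction $y(\kappa)$. At interior points $s^2$ is at least a positive multiple of $|y|$, so we may differentiate under the integral. With integrands containing $y$ set to zero where $y=0$,

$$
\frac{\mathcal E''}{2\tau^2}=\langle cy\rangle^2+\Big\langle cy\,\frac{q-p}{2s}\Big\rangle^2-\langle cs\rangle\Big\langle\frac{cy^2}{4s^3}\Big\rangle.
$$

The vector $(1,(q-p)/2s)$ has length $1/2s$. By the triangle inequality, the first two terms sum to at most $\langle c|y|/2s\rangle^2$, with strict inequality if $y$ takes both signs. By Cauchy–Schwarz, the last product is at least $\langle c|y|/2s\rangle^2$.

Thus $\mathcal E$ is concave, and strictly concave at fixed $\langle p\rangle$. It is continuous in $L^2(\varrho)$, hence weakly upper semicontinuous. A unique maximiser therefore exists, and $\Lambda$ is concave.

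*Monotonicity.* Since $v^2\le u(\bar c-u)$, we have $\mathcal E\le1+\tau(2+\tau\bar c)u$, with equality for constant $p$. It follows that $\Lambda$ is continuous at the endpoints, has finite slope at zero, and attains its maximum only at $r=1$. Concavity now makes $\Lambda$ Lipschitz and strictly increasing, and its logarithm strictly concave.

*The maximiser.* If $v=0$ at the maximiser, then $p_r$ is an indicator that maximises $u$, so it occupies the lowest part of the spectrum.

Otherwise let $d=\tau v/(1+\tau u)>0$, evaluated at $p_r$. Since $\mathcal E$ is a convex function of $(u,v)$, the function $p_r$ also maximises $u+dv$ under the constraint. Pointwise maximisation with a Lagrange multiplier $\omega$ gives

$$
2p-1=\frac{1-\omega\kappa}{\widetilde E},\qquad 2\sqrt{pq}=\frac d{\widetilde E},\qquad \widetilde E=\sqrt{(1-\omega\kappa)^2+d^2}.
$$

The identity $d(1+\tau u)=\tau v$ reduces to $\omega\langle1/\widetilde E\rangle=2/\tau+\bar c$. In particular $\omega>0$. This is Eq. (4), with $\kappa_F=1/\omega$ and $\Delta=d/\omega$.

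Conversely, a solution of Eq. (4) has $\kappa_F>0$, because $1/g>\langle1/\kappa\rangle$. Reversing the calculation shows that it is an interior critical point under the constraint, and so it is the maximiser. Finally, $\Lambda(r+z)\ge\mathcal E[p+z]$ for small $z$, with equality at $z=0$. Together with concavity this gives $\Lambda'(r)=2\tau(1+\tau u)\omega$. Since $\Lambda=(1+\tau u)^2(1+d^2)$, Eq. (5) follows. ∎

## Appendix B: Minors and the pairing model

### 1. The transfer matrix

Put $T=\alpha/|\mathcal B|$ and work in an eigenbasis of $K$, with $c_a=1/\kappa_a$. Consider the sequential product

$$
\Phi^0=(1+T\phi_m\phi_m^T)\cdots(1+T\phi_1\phi_1^T).
$$

All its singular values are at least one. For a set $S$ of indices, write $h(S)=\sum_{a\in S}h(\kappa_a)$.

Let $S,S'$ be sets of size $k$. The $(S,S')$ minor of $1+T\phi\phi^T$ equals $1+T\sum_{a\in S}\phi_a^2$ if $S=S'$. It equals $\pm T\phi_a\phi_b$ if the sets differ by exchanging $a$ and $b$, and it vanishes otherwise.

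Suppose that the coordinates of $\phi$ are independent and symmetric. Then the minors $(S,S')$ and $(S,S'')$ have a product of mean zero whenever $S'\ne S''$. Writing $U_S$ for the rows of a $k$-frame $U$ indexed by $S$, the Cauchy–Binet formula gives

$$
\mathbb E\det[(\Phi^0U)_S]^2=(\mathcal K^mw_U)(S),\qquad w_U(S)=(\det U_S)^2. \tag{B1}
$$

Here $w_U$ is a probability vector, and the entries of $\mathcal K$ are the mean squares of the minors.

For the random signs $\phi_a=\pm\sqrt{c_a}$, call this matrix $\mathcal K_0$. Its diagonal entries are $(1+Tc(S))^2$ and its exchange entries are $T^2c_ac_b$. For Gaussian data the diagonal has the extra term $2T^2\sum_{a\in S}c_a^2$. In that case, entry by entry,

$$
\mathcal K_0\le\mathcal K\le(1+C/N)\,\mathcal K_0. \tag{B2}
$$

The matrix $\mathcal K_0$ is symmetric and irreducible. Let $\rho_k\in[1,C]$ be its Perron eigenvalue, and let $\psi>0$ be the eigenvector with $\sum_S\psi(S)=1$.

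If $S$ and $S'$ differ by $d$ exchanges, counting shortest paths gives

$$(\mathcal K_0^d)_{SS'}\ge(d!)^2(T/\kappa_+)^{2d}\ge e^{-CN}.$$

Hence $\max\psi/\min\psi\le e^{CN}$. Comparing the constant vector with $\psi$, we obtain

$$
e^{-CN}\rho_k^m\le\sum_S(\mathcal K_0^mw)(S)\le e^{CN}\rho_k^m \tag{B3}
$$

for every probability vector $w$ and every $m$.

Adding a column to a frame cannot decrease the volume of its image under $\Phi^0$. Eqs. (B1) and (B3), with $m\to\infty$, therefore show that $\rho_k$ is nondecreasing in $k$.

### 2. Conserved charges

On functions of $S$, let $n_a$ be multiplication by the indicator of $a\in S$, and let $\pi_{ab}$ exchange the labels $a$ and $b$. Define

$$
Q_h=\beta\sum_ah(\kappa_a)n_a+\sum_{a<b}h[\kappa_a,\kappa_b](1-\pi_{ab}),\qquad \beta=\frac2T+\operatorname{tr}K^{-1},
$$

so that $\beta/N\to1/g$. Since $c[\kappa_a,\kappa_b]=-c_ac_b$, comparison of entries gives

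$$
\mathcal K_0=1+T^2Q_c. \tag{B4}
$$

For distinct $\kappa_a$, each $Q_h$ is a linear combination of the Richardson–Gaudin charges

$$\beta n_a+\sum_{b\ne a}\frac{1-\pi_{ab}}{\kappa_a-\kappa_b}.$$

These charges commute with each other [7,8]. By continuity, the $Q_h$ also commute when some of the $\kappa_a$ coincide.

Since $\rho_k$ is simple, $\psi$ is an eigenvector of every $Q_h$. Summing the eigenvalue equation over $S$ removes the terms $1-\pi_{ab}$. This gives two expressions for the eigenvalue:

$$
\beta\sum_S\psi(S)h(S)=\frac{\psi^TQ_h\psi}{\psi^T\psi}. \tag{B5}
$$

### 3. The classical limit

**Lemma 4.** *If $k/N\to r$, then $\rho_k\to\Lambda(r)$ and $N^{-1}\sum_S\psi(S)h(S)\to\nu_r[h]$.*

*Proof.* Identify functions of subsets with states of $N$ spins. In terms of Pauli matrices, $n_a=(1+\sigma_a^3)/2$ and $\pi_{ab}=(1+\boldsymbol\sigma_a\cdot\boldsymbol\sigma_b)/2$. For continuous $\mathbb R^3$-valued functions $\mathbf y$, let

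$$J(\mathbf y)=\frac1N\sum_a\mathbf y(\kappa_a)\cdot\boldsymbol\sigma_a.$$

These operators have commutators of norm $O(1/N)$, and $\limsup\|J(\mathbf y)\|\le\langle|\mathbf y|\rangle$. Modulo sequences whose norm tends to zero, they generate a commutative unital $C^*$-algebra. By the norm bound, each character of this algebra has the form $J(\mathbf y)\mapsto\langle\mathbf y\cdot\mathbf m\rangle$ for a field with $|\mathbf m(\kappa)|\le1$.

Along any free ultrafilter, expectations in the normalised state $\psi$ converge to a state on this algebra. Such a state is an average over characters, that is, over a random field $\mathbf m$. Put $p=(1+m_3)/2$. The particle number is exactly $k$, so $\langle p\rangle=r$ almost surely.

Up to errors of vanishing norm, $\mathcal K_0$ and $Q_h/(\beta N)$ are quadratic polynomials in finitely many $J(\mathbf y)$. In particular, with $\mathbf m_\perp=(m_1,m_2)$,

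$$
\lim\rho_k=\mathbb E\Big[(1+\tau\langle cp\rangle)^2+\frac{\tau^2}4|\langle c\,\mathbf m_\perp\rangle|^2\Big]\le\Lambda(r), \tag{B6}
$$

because $|\mathbf m_\perp|\le2\sqrt{pq}$.

For the reverse inequality we may assume $r>0$. Take a continuous $p$ with $\langle p\rangle<r$, and the product state with amplitudes $\sqrt{p(\kappa_a)}$ and $\sqrt{q(\kappa_a)}$. Its expectation of $\mathcal K_0$ tends to $\mathcal E[p]$, and its weight on particle numbers above $k$ tends to zero. Monotonicity of $\rho_k$ gives $\liminf\rho_k\ge\mathcal E[p]$. Approximating $p_r$ shows that Eq. (B6) is an equality.

By Lemma 1, equality forces $p=p_r$ and $\mathbf m_\perp=2\sqrt{pq}\,\mathbf e$ almost surely, for a unit vector $\mathbf e$ independent of $\kappa$. Then

$$\tfrac12(1-\mathbf m\cdot\mathbf m')=\big(\sqrt{pq'}-\sqrt{p'q}\big)^2.$$

The right side of Eq. (B5), divided by $\beta N$, therefore tends to $\nu_r[h]$. The limits do not depend on the ultrafilter. ∎

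## Appendix C: Derivation of the volume estimate

We prove Proposition 3, first for $\Phi^0$ with Gaussian data, then for general data, and finally for $\Phi$. Throughout, $m=\ell|\mathcal B|$, so that $Tm\to t$ and $m\le C_tN$. The trace norm is denoted by $\|\cdot\|_1$.

### 1. Three preliminary bounds

*Norms of products.* For independent samples that obey the sub-Gaussian bound in (A2), there is $\zeta>0$ such that

$$
\mathbb P\big(\text{some product of consecutive factors of }\Phi^0\text{ has norm}>y\big)\le e^{C_tN}y^{-\zeta N}. \tag{C1}
$$

A $1/2$-net of the sphere, of size at most $5^N$, shows that $\mathbb Ee^{|\phi|^2/C}\le e^{CN}$. For a unit vector $v$,

$$|(1+T\phi\phi^T)v|^2=1+T(2+T|\phi|^2)(\phi\cdot v)^2.$$

Raise this to the power $\zeta N/2$. On the event $|\phi|^2\le C'N$, the result is at most $\exp[C\zeta(1+C')(\phi\cdot v)^2]$. On the complement it is at most $\exp(C\zeta|\phi|^2)$. Choosing $C'$ large and then $\zeta$ small gives

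$$\mathbb E|(1+T\phi\phi^T)v|^{\zeta N}\le C.$$

Iterating this bound and using the net again proves Eq. (C1). In particular, every fixed moment of these norms is bounded by $C_t$.

*Perturbations.* If $\Phi'=(1+D)\Phi''$ with invertible factors, then

$$
V_k(\Phi'U)-V_k(\Phi''U)\le\|D\|_1,\qquad |O(\Phi'U)-O(\Phi''U)|\le2\|h\|_\infty\|D\|_1. \tag{C2}
$$

The first bound follows from $\xi_i(1+D)\le1+\xi_i(D)$. For the second, the two projections satisfy $(1-\Pi')\Pi''=-(1-\Pi')D\Pi''$. They have equal rank, so $\|\Pi'-\Pi''\|_1=2\|(1-\Pi')\Pi''\|_1$. We also have

$$
|V_k(\Phi'U)-V_k(\Phi''U)|\le\sum_i|\log\xi_i(1+D)|\le2\|D\|_1+\big|\log|\det(1+D)|\big|. \tag{C3}
$$

*Random frames.* If $U$ is a uniformly random $k$-frame independent of $\Phi'$, then with probability tending to one,

$$
V_k(\Phi'U)\le V_k(\Phi')\le V_k(\Phi'U)+CN. \tag{C4}
$$

Indeed, $V_k(\Phi'U)\ge V_k(\Phi')+\log|\det U_0^TU|$, where $U_0$ contains the leading right singular vectors. Construct $U$ by orthonormalising a standard Gaussian matrix $Z$. Then

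$$(\det U_0^TU)^2=\frac{(\det U_0^TZ)^2}{\det Z^TZ}.$$

The numerator is distributed as $\prod_{j\le k}\chi_j^2$. It is at least $k!\,e^{-CN}$ with high probability, since $\mathbb E(\chi_j^2/j)^{-1/4}\le C$. The denominator is at most $(CN)^k$ with high probability, and $k!/N^k\ge e^{-N}$. This proves Eq. (C4).

Thus the first estimate in Eq. (9) implies the second, after enlarging $C_0$.

### 2. Gaussian data

*Concentration.* Write $V=V_k(\Phi^0U)$ and $O=O(\Phi^0U)$. Take two data sets for which all the norms in Eq. (C1) are at most $y$. In particular $T|\phi_j|^2\le y$. Telescoping gives

$$
\|\Phi^0-\Phi^{0\prime}\|_1\le y^2T\sum_j(|\phi_j|+|\phi_j'|)\,|\phi_j-\phi_j'|\le C_{t,y}\Big(\sum_j|\phi_j-\phi_j'|^2\Big)^{1/2}.
$$

The inverses are contractions. By Eq. (C2), $V$ and $O$ are therefore Lipschitz on this set of data, with constants independent of $N$. Extend them to Lipschitz functions on the whole space and apply Gaussian concentration. Since $y$ in Eq. (C1) is arbitrary, for every $\varepsilon,b>0$ and all large $N$,

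$$
\mathbb P\big(|V-\operatorname{med}V|+|O-\operatorname{med}O|>\varepsilon N\big)\le e^{-bN}, \tag{C5}
$$

uniformly in $U$, where med denotes a median.

*Volumes.* We have $0\le V\le\log\det\Phi^0$, so $\mathbb Ee^{4V}\le e^{C_tN}$. Eq. (C5) and Cauchy–Schwarz give

$$\log\mathbb Ee^{2V}=2\operatorname{med}V+o(N).$$

By Eqs. (B1)–(B3), the left side is within $CN+C_t$ of $m\log\rho_k$. Lemma 4 now proves Eq. (9) for $\Phi^0$.

*Loss of memory.* Eq. (10) is immediate for $r=0$ and $r=1$, so let $0<r<1$. Let $\xi_i$ be the singular values of $\Phi^0$, and let $\Pi_{\rm top}$ project onto its leading $k$ left singular vectors. Let $d_i\in[0,1]$ be the diagonal entries of $\Pi(\Phi^0U)$ in the left singular basis. If the frame $U'$ spans the columns of $\Phi^0U$, Jensen's inequality gives

$$
-2V=\log\det\big[U'^T(\Phi^0\Phi^{0T})^{-1}U'\big]\ge-2\sum_id_i\log\xi_i.
$$

Since $\sum_id_i=k$, Eq. (9) implies that, with probability tending to one,

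$$
\sum_{i>k}d_i(\log\xi_k-\log\xi_i)\le V_k(\Phi^0)-V\le2C_0N.
$$

Fix $0<\varepsilon<1-r$ and apply Eq. (9) at $r$, $r+\varepsilon/2$ and $r+\varepsilon$. Strict concavity of $\Gamma$ gives $s>0$, independent of $t$, such that

$$\log\xi_k-\log\xi_i\ge st-C/\varepsilon\qquad\text{for }i>k+\varepsilon N.$$

For large $t$ it follows that

$$\|\Pi(\Phi^0U)-\Pi_{\rm top}\|_{\rm HS}^2=2\sum_{i>k}d_i\le3\varepsilon N.$$

The projection $\Pi_{\rm top}$ does not depend on $U$. Hence the medians of $O/N$, over all $k$-frames, lie within $C\sqrt\varepsilon$ of a single number $o_N$.

*Identification of the limit.* Draw a set from $\psi$, and let $U$ be the corresponding coordinate frame. Reweight the joint law of $(U,\Phi^0)$ by $e^{2V}/\mathbb Ee^{2V}$. This density has second moment at most $e^{C_tN}$. By Eq. (C5), $|O/N-o_N|\le C\sqrt\varepsilon$ still holds with probability tending to one.

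Next draw $S$ with conditional probability $e^{-2V}\det[(\Phi^0U)_S]^2$. This is the determinantal process with projection kernel $\Pi(\Phi^0U)$. Thus $h(S)$ has conditional mean $O$ and conditional variance at most $N\|h\|_\infty^2$. So $|h(S)/N-o_N|\le C\sqrt\varepsilon$ with probability tending to one.

By Eq. (B1), the law of $S$ is proportional to $\mathcal K^m\psi$. By Eq. (B2), it is within a factor $C_t$ of $\psi$. The last estimate therefore also holds for $S$ drawn from $\psi$. Taking the mean and using Lemma 4 gives $|o_N-\nu_r[h]|\le C\sqrt\varepsilon+o(1)$. After renaming $\varepsilon$, this is Eq. (10) for $\Phi^0$.

### 3. General data

Replace the samples one at a time by independent Gaussian samples of the same covariance. At a given position, write the hybrid product as

$$\Phi_2(1+T\phi\phi^T)\Phi_1=(1+Txy^T)\Phi_2\Phi_1,\qquad x=\Phi_2\phi,\quad y=\Phi_2^{-T}\phi.$$

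Let $\Pi=\Pi(\Phi_2\Phi_1U)$, and choose a unit vector $z$ in its range with $\Pi y=|\Pi y|z$. The map $1+Txy^T$ fixes the part of this range that is orthogonal to $z$. After projecting off that part, the image of $z$ is

$$w=(1+Ty^T\Pi x)z+T|\Pi y|(1-\Pi)x.$$

Inserting the sample therefore changes $V$ by $\log|w|$, and changes $O$ by

$$\frac{w^Th(K)w-|w|^2z^Th(K)z}{|w|^2}.$$

On expanding, $z$ appears only through $|\Pi y|z=\Pi y$. Both the numerator and $|w|^2$ are then polynomials in finitely many forms $T\phi^TM\phi$, where $M$ is independent of $\phi$ and $\|M\|\le C\|\Phi_2\|^2$. Also,

$$\|\Phi_2\|^{-1}\le|w|\le\|\Phi_2\|(1+T|\phi|^2).$$

By (A2) and Eq. (C1), each form differs from $T\operatorname{tr}K^{-1}M$ by $o(1)$ in probability, for either law of $\phi$. The changes in $V$ and $O$ are bounded in $L^2$. Hence each replacement alters $V$ and $O$ by $o(1)$ in $L^1$, uniformly in the position and in $U$. The $m$ replacements cost $o(N)$, and Eqs. (9) and (10) for $\Phi^0$ extend to general data.

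### 4. Mini-batches and nonlinear feedback

Let $A_n^0$ be the ordered product of the factors $1+T\phi\phi^T$ in batch $n$. Then

$$
A_n^0-(1+\alpha\widehat C_n)=\sum_jT\phi_j\phi_j^T(P_j-1),
$$

where $P_j$ is the product of the earlier factors in that batch. The matrix $P_j-1$ is independent of $\phi_j$ and has rank at most $|\mathcal B|$. By Eq. (C1), each term has expected trace norm at most $C_tT\sqrt{N|\mathcal B|}$.

For any trajectory of the weights, we also have

$$\|A_n-(1+\alpha\widehat C_n)\|_1\le C\alpha^2\operatorname{tr}\widehat C_n.$$

By (A4), these two bounds give

$$
\mathbb E\sum_{n<\ell}\|A_n-A_n^0\|_1\le C_t\big(\sqrt{N|\mathcal B|}+\alpha N\big)=o(N).
$$

The inverses of all partial products have norm at most $C_t$. Telescoping shows that $\|\Phi^{-1}-(\Phi^0)^{-1}\|_1$ and $|\log\det\Phi-\log\det\Phi^0|$ are both $o(N)$ in mean. Hence

$$D=\Phi^0\Phi^{-1}-1=\Phi^0\big[\Phi^{-1}-(\Phi^0)^{-1}\big]$$

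has trace norm $o(N)$ in probability, uniformly in $W_0$. Eqs. (C2)–(C4) transfer the estimates from $\Phi^0$ to $\Phi$. This proves Proposition 3. ∎
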